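# Sharp Excess Risk in Hybrid Controlled Trials: A Minimax Analysis of Adaptive Borrowing

Claude

*Autonomous unpublished manuscript*

## Abstract

Hybrid controlled trials add external controls to a small randomized control arm, and the amount of borrowing is often tuned by minimizing an estimated mean squared error (MSE). The excess risk bound of Zhu, Yang and Wang (2025) for this step grows with the largest hidden bias and with the number of thresholds. Under a fixed bias it has order $n^{-1/2}$. We remove both dependencies under weaker assumptions and obtain the order $n^{-1}$, with a leading tail constant that no procedure can improve. We then determine how closely any procedure can match the threshold with the smallest MSE. For Gaussian estimators with nested covariance, the minimax excess risk is $G\{1-(1+o(1))\eta\}$ as $\eta\to0$. Here $G$ is the largest available variance reduction, and $\eta$ is the ground-state energy of a Schrödinger operator built from the variances. An explicit estimator achieves this bound for every covariance matrix. With $K$ borrowing thresholds, $\eta\sim2\log K/K^2$ in the worst case, and $\eta$ has order $(\log K/K^2)^{1/3}$, with an explicit constant, for equally spaced variances. We also give a closed-form estimator with a finite-sample guarantee for non-Gaussian errors and estimated variances.

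## 1 Introduction

A randomized controlled trial (RCT) with few controls estimates the treatment effect with little bias but considerable noise. Hybrid controlled trials reduce the noise by adding external controls (ECs) from registries or earlier studies. The ECs may differ from the randomized controls in ways that covariates do not explain, so the analyst must decide how many of them to trust.

Zhu, Yang and Wang (2025) make this decision by Conformal Selective Borrowing (CSB). They keep the ECs whose conformal $p$-values exceed a threshold, and choose the threshold to minimize an estimated MSE. Their Theorem 3.5 bounds the excess loss of the resulting estimator over the best threshold in hindsight.

That theorem leaves two questions open. First, its bound deteriorates as the hidden bias grows, although a large bias should be easy to detect. Second, its remainder is at least of the order of the RCT-only variance, so it cannot show that adaptive borrowing tracks the best threshold better than discarding all ECs does.

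We answer the first question for the same algorithm. Theorem 2.1 gives a bound that involves neither the biases of the borrowing estimators nor their number. Theorem 2.2 shows that its leading term is optimal among all procedures.

For the second question we compare with the threshold that has the smallest MSE, which is the target of the algorithm. Discarding all ECs has worst-case excess risk $G$, the largest variance reduction on the grid. Minimizing the estimated MSE can do worse than $G$. Theorem 3.1 gives a simple estimator that does better. Our main result, Theorem 3.3, identifies the best possible improvement over $G$, with its exact asymptotic constant, uniformly over nested covariance matrices.

### 1.1 Related work

**Adaptive borrowing.** The closest work is Zhu et al. (2025). Their criterion is of the type studied by Claeskens and Hjort (2003) and Rothenhäusler (2020). The finite-sample bound in the latter assumes biases of order $n^{-1/2}$ and is designed for high-dimensional targets. Yang et al. (2026) minimize an estimated MSE over nested sets of ECs ranked by influence scores.

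**Combining unbiased and biased estimators.** The trade-off between gain at zero bias and worst-case loss goes back to Hodges and Lehmann (1952), Efron and Morris (1971) and Bickel (1984). For one biased estimator, Chen et al. (2021) obtain minimax rates, and Oberst et al. (2022) bound the risk uniformly in the bias. Armstrong et al. (2025) and Yao and Yin (2026) compute optimal rules numerically under a risk-ratio criterion. Lin et al. (2026) combine several biased estimators by componentwise soft-thresholding, and our estimator (3) has a similar form. We know of no earlier sharp evaluation of the minimax excess risk for many candidates with unrestricted biases.

**Second-order minimax theory.** Levit (1980) and Bickel (1981) showed that a Dirichlet eigenvalue gives the second-order minimax risk for a bounded normal mean. Our eigenvalue plays the same role, although here the parameter is unbounded and the favourable points are unknown. Barletta and Dytso (2026) bound the Fisher information of a Gaussian mixture in terms of its number of atoms. The logarithmic factor in their bounds has the same origin as ours. Our construction also uses Gaussian data fission (Rasines and Young, 2023; Leiner et al., 2025) and band-limited deconvolution kernels (Stefanski and Carroll, 1990).

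## 2 Excess loss of the adaptive threshold

### 2.1 Preliminaries

Let $\tau$ be the average treatment effect in the RCT population. For $\gamma$ in a finite grid $\Gamma\ni1$, let $\hat\tau_\gamma$ be the CSB estimator that uses the ECs with conformal $p$-value above $\gamma$. Thus $\hat\tau_1$ is the No Borrowing (NB) estimator. We use no other feature of the construction, so the results apply to any family of candidates with finite variances. Put $K=|\Gamma|-1$ and write

$$
\hat\tau_\gamma=\tau+\delta_\gamma+\epsilon_\gamma,\qquad \mathbb E\epsilon_\gamma=0,\qquad \sigma_\gamma^2=\mathbb V(\epsilon_\gamma),\qquad \kappa_\gamma^2=\mathbb V(\epsilon_\gamma-\epsilon_1).
$$

Then $\mathrm{MSE}(\gamma)=\delta_\gamma^2+\sigma_\gamma^2$. Given variance estimates $\hat\sigma_\gamma^2$ and $\hat\kappa_\gamma^2$ with $\hat\kappa_1=0$, the adaptive threshold $\hat\gamma$ minimizes

$$
\widehat{\mathrm{MSE}}(\gamma)=(\hat\tau_\gamma-\hat\tau_1)^2-\hat\kappa_\gamma^2+\hat\sigma_\gamma^2 .
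$$

The *excess loss* of an estimator $\tilde\tau$ is $\mathcal L(\tilde\tau)=(\tilde\tau-\tau)^2-\min_\gamma(\hat\tau_\gamma-\tau)^2$.

Suppose that every $\epsilon_\gamma$ is sub-Gaussian with parameter $\phi_\gamma$. Theorem 3.5 of Zhu et al. (2025) states that, with probability at least $1-8\iota$,

$$
\mathcal L(\hat\tau_{\hat\gamma})\lesssim\Delta|\delta_1|+\Delta\Phi\sqrt{\log(|\Gamma|/\iota)}+\Phi^2\log(|\Gamma|/\iota)+\nu, \tag{1}
$$

where $\Delta=\max_\gamma|\delta_\gamma|$, $\Phi=\max_\gamma\phi_\gamma$ and $\nu=\max_\gamma|\hat\kappa_\gamma^2-\kappa_\gamma^2|+\max_\gamma|\hat\sigma_\gamma^2-\sigma_\gamma^2|$.

Throughout, $Z$ is standard normal and $\|\cdot\|_2$ is the $L^2$ norm. In lower bounds, a *procedure* is any possibly randomized function of $(\hat\tau_\gamma)_{\gamma\in\Gamma}$. It may depend on the law of the errors.

### 2.2 A bound free of hidden bias

**Theorem 2.1.** *Suppose that $\epsilon_1$ is sub-Gaussian with parameter $\phi_1$. For $\iota\in(0,1)$, with probability at least $1-\iota$,*

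$$
\mathcal L(\hat\tau_{\hat\gamma})\le(\hat\tau_{\hat\gamma}-\tau)^2\le\Big\{|\delta_1|+\phi_1\sqrt{2\log(2/\iota)}+\rho\Big\}^2,\qquad \rho^2=4\sigma_1\max_\gamma\sigma_\gamma+2\nu. \tag{2}
$$

*Suppose also that the variance estimates are sample variances over common bootstrap replicates, and that the minimization is restricted to $\{\gamma:\hat\sigma_\gamma\le\hat\sigma_1\}$. Then (2) holds with $\rho=2\hat\sigma_1$.*

Since $\delta_1^2\le\Delta|\delta_1|$ and $\sigma_\gamma\le\phi_\gamma\le\Phi$, the bound (2) implies (1) up to a numerical factor. It contains neither $\Delta$ nor $|\Gamma|$, and it needs a tail condition only for NB. In a trial of size $n$ with fixed hidden bias, one typically has $\Delta\asymp1$, $\Phi\asymp n^{-1/2}$, $\delta_1=O(n^{-1/2})$ and $\nu=O_{\mathbb P}(n^{-1})$. Then (1) has order $n^{-1/2}$ and (2) has order $n^{-1}$.

### 2.3 A matching lower bound

**Theorem 2.2.** *Let $K\ge2$ and $\sigma>0$. There is an error law with $\epsilon_1\sim N(0,\sigma^2)$ and $\Phi\le2\sigma$ such that, even when all biases are known to be zero, every procedure satisfies*

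$$
\sup_\tau\mathbb E\,\mathcal L(\tilde\tau)\ge\sigma^2,\qquad \sup_\tau\mathbb P\{\mathcal L(\tilde\tau)\ge\sigma^2t^2\}\ge\mathbb P(Z\ge t)\quad\text{for all }t>0.
$$

As $\iota\to0$, any bound valid with probability $1-\iota$ must therefore be at least $(2+o(1))\sigma^2\log(1/\iota)$. With known variances, this is the leading term of (2).

In the same model NB has $\mathbb E\mathcal L\le\sigma^2$, so it is exactly minimax. A worst-case comparison with the best threshold in hindsight thus cannot reveal a benefit of borrowing. We turn to the threshold with the smallest MSE.

## 3 Minimax borrowing

Define the *excess risk* and the available variance reductions by

$$
\mathcal R(\tilde\tau)=\mathbb E(\tilde\tau-\tau)^2-\min_\gamma\mathrm{MSE}(\gamma),\qquad s_\gamma=\sqrt{(\sigma_1^2-\sigma_\gamma^2)_+},\qquad G=\max_\gamma s_\gamma^2,
$$

and assume $G>0$. In the *Gaussian model*, $(\epsilon_\gamma)\sim N(0,\Sigma)$ with $\Sigma$ known, $\delta_1=0$, and the other biases are unrestricted. The minimax excess risk is

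$$
\mathcal R^*(\Sigma)=\inf_{\tilde\tau}\sup_{\tau,\delta}\mathcal R(\tilde\tau).
$$

We call $\Sigma$ *nested* if $\sigma_1$ is the largest standard deviation and $\Sigma_{\gamma\gamma'}=\min(\sigma_\gamma^2,\sigma_{\gamma'}^2)$. This structure arises when fixed, nested sets of ECs are pooled efficiently (Hausman, 1978).

NB has worst-case excess risk $G$, and the adaptive threshold can exceed this value. Take a nested $\Sigma$ with $G=1$ and three borrowing estimators with equal variances and biases $0,2,-2$. Apart from an independent error common to all candidates, NB has error $Z$. Whenever $|Z|>1$, the selected candidate has error at least $2$ in absolute value. Hence $\mathcal R(\hat\tau_{\hat\gamma})\ge4\,\mathbb P(|Z|>1)>1.26$.

### 3.1 A class of averaging estimators

We let each candidate move NB by a bounded amount, in the manner of Efron and Morris (1971), and average the moves. Let $\psi(x)=\mathbb E\,\mathrm{sign}(x+Z/2)$ and $\hat s_\gamma=\sqrt{(\hat\sigma_1^2-\hat\sigma_\gamma^2)_+}$. For $\lambda\ge0$, define

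$$
\bar\tau_\lambda=\hat\tau_1+\frac\lambda K\sum_{\gamma\ne1}\hat s_\gamma\,\psi\Big(\frac{\hat\tau_\gamma-\hat\tau_1}{\hat s_\gamma}\Big), \tag{3}
$$

where terms with $\hat s_\gamma=0$ are zero. To measure non-normality, let $(\epsilon_\gamma^\circ)$ be centered Gaussian with the covariance of $(\epsilon_\gamma)$, and put

$$
r=\max_\gamma\sup_t\big|\mathbb E\{\epsilon_1\,\mathrm{sign}(t+\epsilon_\gamma-\epsilon_1)\}-\mathbb E\{\epsilon_1^\circ\,\mathrm{sign}(t+\epsilon_\gamma^\circ-\epsilon_1^\circ)\}\big|.
$$

This quantity depends only on the bivariate laws of the centered errors.

**Theorem 3.1.** *Let $c_0=\sqrt{3/(2\pi)}$. For any errors with finite variances,*

$$
\begin{aligned}
\|\bar\tau_\lambda-\tau\|_2\le{}&\Big[\sigma_1^2+\lambda^2G-\frac{2c_0\lambda}K\sum_{\gamma\ne1}\{s_\gamma^2-2(\delta_\gamma-\delta_1)^2\}_++2\lambda r\sqrt G\Big]^{1/2}\\
&+|\delta_1|+\lambda\max_\gamma\|\hat s_\gamma-s_\gamma\|_2 .
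\end{aligned}
$$

Every precise and nearly unbiased candidate lowers this bound. The other candidates cost no more than the fixed term $\lambda^2G$, however biased they are.

**Corollary 3.2.** *In the Gaussian model, let $0<p\le1/2$ and $\lambda=c_0p$. Let $M_p$ be the $\lceil pK\rceil$-th smallest value of $\mathrm{MSE}(\gamma)$ over $\gamma\ne1$. Then*

$$
\mathbb E(\bar\tau_\lambda-\tau)^2\le\min\Big\{\sigma_1^2+\frac{3p^2}{2\pi}G,\ \ \min(M_p,\sigma_1^2)+\Big(1-\frac{3p^2}{2\pi}\Big)G\Big\}.
$$

*In particular, $\mathcal R^*(\Sigma)\le G\{1-3/(2\pi K^2)\}$ for every $\Sigma$ and every $K\ge2$.*

Comparison with a quantile of the candidates is an idea from online learning (Chaudhuri et al., 2009). For fixed $p$, the guarantee does not weaken as the grid is refined.

### 3.2 The minimax excess risk

Let $d_\gamma=1-s_\gamma^2/G\in[0,1]$ be the fraction of the best variance reduction that threshold $\gamma$ gives up. Order these values as $0=d_{(1)}\le\dots\le d_{(K+1)}=1$, and set $d_{(i)}=1$ for $i>K+1$. Define

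$$
Q(x)=d_{(\lfloor2|x|\rfloor+1)},\qquad \Lambda(c)=\inf\Big\{\int(c\,u'^2+Qu^2):\ u\in H^1(\mathbb R),\ \int u^2=1\Big\}.
$$

The potential $Q$ gives each candidate a set of length one, with the most precise candidates nearest the origin. The number $\Lambda(c)$ is the ground-state energy of $-c\,d^2/dx^2+Q$. As a function of $c>0$ it is positive, nondecreasing and concave, with $\Lambda(0+)=0$. Hence the equation

$$
\eta=\Lambda\big\{\pi^{-2}\log(1/\eta)\big\} \tag{4}
$$

has a unique solution $\eta(\Sigma)\in(0,1)$.

**Theorem 3.3.** *For every $\beta\in(0,1/20)$ there is $\eta_0>0$, depending only on $\beta$, such that the following hold in the Gaussian model for all $K$.*

*(i) For every $\Sigma$ and every $0<\eta\le\min\{\eta(\Sigma),\eta_0\}$, the estimator $\tilde\tau$ of Algorithm 1 satisfies*

$$
\sup_{\tau,\delta}\mathcal R(\tilde\tau)\le G\{1-(1-11\beta)\eta\},\qquad \sup_{\tau,\delta}\mathbb E(\tilde\tau-\tau)^2\le\sigma_1^2+G\eta/\beta^2.
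$$

*(ii) If $\Sigma$ is nested and $\eta(\Sigma)\le\eta_0$, then $\mathcal R^*(\Sigma)\ge G\{1-(1+\beta)\eta(\Sigma)\}$.*

*Consequently, uniformly over nested covariance matrices,*

$$
\mathcal R^*(\Sigma)=G\{1-(1+o(1))\,\eta(\Sigma)\}\qquad\text{as }\eta(\Sigma)\to0.
$$

The minimax excess risk thus depends on how many candidates have nearly the smallest variance. Two cases can be evaluated explicitly.

**Corollary 3.4.** *As $K\to\infty$:*

*(a) Over all covariance matrices with $K$ borrowing thresholds, nested or not,*

$$
\sup_\Sigma\frac{\mathcal R^*(\Sigma)}G=1-(2+o(1))\frac{\log K}{K^2}.
$$

*(b) If $\Sigma$ is nested and its $K+1$ variances are equally spaced, then*

$$
\frac{\mathcal R^*(\Sigma)}G=1-(a_*+o(1))\Big(\frac{8\log K}{3\pi^2K^2}\Big)^{1/3},
$$

*where $-a_*\approx-1.0188$ is the first zero of the derivative of the Airy function $\mathrm{Ai}$.*

### 3.3 An estimator attaining the bound

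Algorithm 1 changes (3) in two ways. It weights the candidates according to their ranks, and it replaces $\psi$ by a sharper, deconvolved sign function. Deconvolution inflates the variance, so it is used only where the nearby candidates carry little weight. Data fission makes the weights independent of the variables they multiply.

Rescale so that $G=1$. Given $\beta$ and $\eta$, put

$$
\ell=\log(1/\eta),\qquad \omega^2=(1-4\beta)\ell,\qquad c=\omega^2/\pi^2,\qquad N=\lfloor\eta^{-2}\rfloor,
$$

$$
\eta'=(1-10\beta)\eta,\qquad D=\min\{\eta/\beta^2,\ d_{(N+1)}\},\qquad T=\sqrt{D-\eta'}.
$$

Let $\Gamma^*=\{\gamma:d_\gamma<D\}$ and $m=|\Gamma^*|\le N$. For $\gamma\in\Gamma^*$, let

$$
\chi_\gamma=\mathrm{Cov}(\hat\tau_1,\hat\tau_1-\hat\tau_\gamma)=(s_\gamma^2+\kappa_\gamma^2)/2.
$$

Finally, define

$$
S_v(x)=\frac2\pi\int_0^\omega\Big(1-\frac\xi\omega\Big)e^{v\xi^2/2}\,\frac{\sin(\xi x)}\xi\,d\xi .
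$$

**Algorithm 1 (Rank-weighted borrowing).**

1. For $\gamma\in\Gamma^*$, let $W_\gamma=(\hat\tau_1-\hat\tau_\gamma)/\chi_\gamma$. Draw an independent $\zeta\sim N(0,\mathrm{Cov}\,W)$. Set $U=W+\zeta/\sqrt\beta$ and $V=W-\sqrt\beta\,\zeta$.
2. List $\Gamma^*$ as $\gamma(1),\dots,\gamma(m)$ in increasing order of $U_\gamma$, breaking ties by a fixed rule. Starting from $t(0)=-T$, solve
$$
\sqrt c\;t'(x)=\{t(x)^2+\eta'-d_{\gamma(j)}\}_+,\qquad j-1<x<j,\quad j=1,\dots,m. \tag{5}
$$
Give $\gamma(j)$ the weight $a_{\gamma(j)}=t(j)-t(j-1)$.
3. Group the candidates into blocks by the value of $\lfloor(U_\gamma-\min_{\gamma'}U_{\gamma'})/\ell\rfloor$. Call a candidate *heavy* if its block has total weight at least $\eta\ell^3$, and *light* otherwise.
4. Set $\psi_\gamma=(2/\pi)\arctan$ for heavy candidates and $\psi_\gamma=S_{\mathbb V(V_\gamma)}$ for light candidates.
5. Output $\tilde\tau=\hat\tau_1+H$, where $H=-T+\frac12\sum_{\gamma\in\Gamma^*}a_\gamma\{1-\psi_\gamma(V_\gamma)\}$.

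Lemma A.1 shows that these steps are well defined for small $\eta$. By Jensen's inequality, averaging $\tilde\tau$ over $\zeta$ removes the randomization without increasing the risk.

## 4 Discussion

The adaptive CSB threshold has excess loss of the order of the RCT-only variance, whatever the hidden bias and the grid. For excess risk over the MSE-optimal threshold, bounded corrections to NB improve on NB in the worst case, while selection need not. The attainable improvement is small when many thresholds are almost equally precise. All of these estimators can serve as statistics in the Fisher randomization test of Zhu et al. (2025, Theorem 2.3), provided they are recomputed for each assignment.

Theorem 3.3 has limitations. It assumes Gaussian errors with known covariance, and its matching lower bound requires nesting, which outcome-dependent selection need not produce. Its conclusion is asymptotic in $\eta$, so the estimator (3) is the more suitable choice on a short grid. The lower bounds concern procedures that use the candidate estimates. They do not rule out gains from modelling the patient-level data further.

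## Appendix A: Proofs

We use three standard results.

- **Stein's identity** (Stein, 1981). If $(X,Y)$ is jointly normal, $\mathbb EX=0$ and $f$ has a bounded derivative, then $\mathbb E\{Xf(Y)\}=\mathrm{Cov}(X,Y)\,\mathbb Ef'(Y)$.
- **Brown's identity** (Brown, 1971). If $Y\mid\mu\sim N(\mu,1)$ and $Y$ has marginal density $f$, the Bayes risk for $\mu$ under squared error is $1-I(f)$, where $I(f)=\int f'^2/f$.
- **Rearrangement** (Lieb and Loss, 2001, Theorem 3.4 and Lemma 7.17). For nonnegative functions vanishing at infinity, the symmetric decreasing rearrangement $u\mapsto u^*$ satisfies $\int u^{*2}=\int u^2$ and $\int fu^2\le\int f^*u^{*2}$. For $u\in H^1$, it also satisfies $\int(u^*)'^2\le\int u'^2$.

### A.1 Proof of Theorem 2.1

The inequality $\widehat{\mathrm{MSE}}(\hat\gamma)\le\widehat{\mathrm{MSE}}(1)=\hat\sigma_1^2$ gives

$$
(\hat\tau_{\hat\gamma}-\hat\tau_1)^2\le\hat\sigma_1^2-\hat\sigma_{\hat\gamma}^2+\hat\kappa_{\hat\gamma}^2.
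$$

Since $\kappa_\gamma\le\sigma_1+\sigma_\gamma$, we have $\sigma_1^2-\sigma_\gamma^2+\kappa_\gamma^2\le2\sigma_1(\sigma_1+\sigma_\gamma)$. Hence $|\hat\tau_{\hat\gamma}-\hat\tau_1|\le\rho$ for every sample. For the restricted bootstrap rule, $\hat\kappa_\gamma\le\hat\sigma_1+\hat\sigma_\gamma$, and the same calculation gives $|\hat\tau_{\hat\gamma}-\hat\tau_1|\le2\hat\sigma_1$.

Finally, $|\epsilon_1|\le\phi_1\sqrt{2\log(2/\iota)}$ with probability at least $1-\iota$. The triangle inequality gives (2). ∎

### A.2 Proof of Theorem 2.2

Let $\xi$ be a uniform random sign independent of $\epsilon_1\sim N(0,\sigma^2)$. Give two candidates the errors $(1+\xi)\epsilon_1$ and $(1-\xi)\epsilon_1$, and let all others equal $\hat\tau_1$. These errors are centered and sub-Gaussian with parameter $2\sigma$. One candidate equals $\tau$, so $\mathcal L(\tilde\tau)=(\tilde\tau-\tau)^2$.

The data are equivalent to $(\hat\tau_1,W)$, where $W=\xi\epsilon_1\sim N(0,\sigma^2)$ is independent of $\xi$ and $\hat\tau_1=\tau+\xi W$. Let $\tau$ be uniform on $[-M,M]$. On the event $E_M=\{|\hat\tau_1|+|W|\le M\}$, the posterior is uniform on $\{\hat\tau_1-W,\hat\tau_1+W\}$. On this event, any estimate has posterior expected loss at least $W^2$, and its loss is at least $W^2$ with posterior probability at least $1/2$.

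As $M\to\infty$, $\mathbb P(E_M\mid W)\to1$. The two suprema are therefore at least $\mathbb EW^2=\sigma^2$ and $\frac12\mathbb P(|W|\ge\sigma t)=\mathbb P(Z\ge t)$. ∎

### A.3 Proof of Theorem 3.1

First suppose that $\hat s_\gamma=s_\gamma$ for all $\gamma$. Fix $\gamma$ with $s=s_\gamma>0$, and put $b=\delta_\gamma-\delta_1$ and $w^2=\kappa_\gamma^2+s^2/4$. With $Z$ independent of the errors, the variable $X=b+\epsilon_\gamma^\circ-\epsilon_1^\circ+sZ/2$ is $N(b,w^2)$, and

$$
-\mathrm{Cov}(\epsilon_1^\circ,X)=\frac{s^2+\kappa_\gamma^2}2=\frac{3s^2/4+w^2}2\ge\frac{\sqrt3}2\,sw.
$$

Regressing $\epsilon_1^\circ$ on $X$ and using $w^2\ge s^2/4$ gives

$$
\mathbb E\{\epsilon_1^\circ\,\mathrm{sign}X\}=\mathrm{Cov}(\epsilon_1^\circ,X)\frac{\sqrt{2/\pi}}{w}\,e^{-b^2/(2w^2)}\le-c_0s\,e^{-2b^2/s^2}.
$$

Condition on $Z$ and apply the definition of $r$. Since $e^{-x}\ge(1-x)_+$, we obtain

$$
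\mathbb E\Big\{\epsilon_1\,s\,\psi\Big(\frac{\hat\tau_\gamma-\hat\tau_1}s\Big)\Big\}\le-c_0(s^2-2b^2)_++sr.
$$

Also $|\bar\tau_\lambda-\hat\tau_1|\le\lambda\sqrt G$. Expanding $\mathbb E(\epsilon_1+\bar\tau_\lambda-\hat\tau_1)^2$ shows that it is at most the expression in square brackets.

For $x\ge0$, concavity gives $0\le\psi(x)-x\psi'(x)\le1$. Since $\psi$ is odd, the map $s\mapsto s\psi(y/s)$ is 1-Lipschitz on $[0,\infty)$ for every $y$. Minkowski's inequality now accounts for $\delta_1$ and for replacing $s_\gamma$ by $\hat s_\gamma$. ∎

### A.4 Proof of Corollary 3.2

The first bound follows from Theorem 3.1 by dropping the sum. For the second, let $g=\sigma_1^2-\min(M_p,\sigma_1^2)\in[0,G]$. If $g>0$, at least $pK$ candidates satisfy $s_\gamma^2-\delta_\gamma^2\ge g$, and hence $s_\gamma^2-2\delta_\gamma^2\ge2g-G$. The sum in Theorem 3.1 is thus at least $pK(2g-G)$, which is also true if $g=0$. It follows that

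$$
\mathbb E(\bar\tau_\lambda-\tau)^2-(\sigma_1^2-g)\le g+c_0^2p^2(3G-4g)\le G(1-c_0^2p^2),
$$

because $4c_0^2p^2\le1$. Taking $p=1/K$ gives the last claim. ∎

### A.5 Proof of Theorem 3.3(i)

Take $G=1$. In this subsection, $O(\cdot)$ and $o(\cdot)$ refer to $\eta\to0$ with $\beta$ fixed. They are uniform in $K$, $\Sigma$, $\tau$ and $\delta$. Since $\eta\le\eta(\Sigma)$,

$$
\Lambda(\ell/\pi^2)\ge\eta,\qquad \Lambda(c)\ge(1-4\beta)\Lambda(\ell/\pi^2)\ge(1-4\beta)\eta. \tag{6}
$$

The first lemma shows that the weights are small for every possible ranking.

**Lemma A.1.** *For small $\eta$, we have $9\beta\eta\le T^2\le\eta/\beta^2$. For every ordering of $\Gamma^*$, the solution of (5) stays in $[-T,T)$ on $[0,m]$. Moreover,*

$$
\sum_\gamma a_\gamma\le2T,\qquad 0\le\sqrt c\,a_\gamma\le D,\qquad \sqrt c\,a_{\gamma(j)}\ge t(j)^2+\eta'-d_{\gamma(j)}-o(\eta). \tag{7}
$$

*Proof.* The test function $\cos(\pi x/N)$ on $|x|\le N/2$, together with (6), gives $\eta\le\ell/N^2+d_{(N+1)}$. Hence $D\ge(1-\beta)\eta$ for small $\eta$, and the bounds on $T$ follow.

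Suppose that $t$ reaches $T$, and stop it there. We construct a test function that contradicts (6).

*Step 1: an eigenfunction.* On each unit interval, (5) is autonomous with a locally Lipschitz right side. By uniqueness, $t$ is either constant on that interval or has positive derivative throughout it. Delete the intervals where $t$ is constant and close the gaps. This gives a function $t$ that increases from $-T$ to $T$ on some $[0,L]$ with $L\le m$, and satisfies

$$
\sqrt c\,t'=t^2+\eta'-q .
$$

Here $q$ is a step function to which each $\gamma\in\Gamma^*$ contributes the value $d_\gamma$ on a length of at most one. Extend $t$ by constants outside $[0,L]$, and set $q=D$ there. The equation still holds because $T^2+\eta'=D$.

Let $x_0$ be the zero of $t$, and put $f(x)=\exp\{-c^{-1/2}\int_{x_0}^xt\}$. This function is log-concave, has maximum $f(x_0)=1$, decays exponentially, and satisfies $cf''=(q-\eta')f$ almost everywhere. Integration by parts gives

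$$
\int(cf'^2+qf^2)=\eta'\int f^2 .
$$

*Step 2: truncation and rearrangement.* Log-concavity gives $f(x)\le f\{(x+x_0)/2\}^2$, so $\int f\le2\int f^2$. The function $u=(f-\beta)_+$ satisfies $u^2\ge f^2-2\beta f$. Hence $\int u^2\ge(1-4\beta)\int f^2$, while $\int(cu'^2+qu^2)\le\eta'\int f^2$.

Comparing the measures of level sets gives $(D-q)^*\le(D-Q)_+$. The rearrangement inequalities then yield

$$
\int\{c\,(u^*)'^2+\min(Q,D)\,u^{*2}\}\le\frac{\eta'}{1-4\beta}\int u^{*2}. \tag{8}
$$

*Step 3: replacing $\min(Q,D)$ by $Q$.* Suppose first that $D=\eta/\beta^2$. Since $\sqrt c\,t'\le t^2+\eta'$,

$$
-\log f(L)\ge\int_0^T\frac{y\,dy}{y^2+\eta'}=\frac12\log\frac D{\eta'}\ge\log\frac1\beta .
$$

Likewise $f(0)\le\beta$. Thus $u^*$ vanishes outside $|x|<m/2$, and $Q<D$ on this interval.

Otherwise $D=d_{(N+1)}$, so $Q\le D$ on $|x|\le N/2$. Outside $[0,L]$, the function $f$ decays at rate $T/\sqrt c$. The support of $u$ therefore has length at most

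$$
N+2\sqrt c\,T^{-1}\log(1/\beta)=:\varrho N,\qquad 1\le\varrho=1+o(1).
$$

The function $u^*(\varrho x)$ is supported in $|x|\le N/2$. Relative to the squared norm, this compression multiplies the derivative term in (8) by $\varrho^2$. It does not increase the potential term, because $\min(Q,D)$ is nondecreasing in $|x|$.

In both cases $\Lambda(c)\le(1+o(1))\eta'/(1-4\beta)$. This contradicts (6) for small $\eta$, since $1-10\beta<(1-4\beta)^2$.

We conclude that $-T\le t<T$. The first two claims in (7) follow from (5). On each unit interval, $t^2$ changes by at most $2TD/\sqrt c=o(\eta)$. Integrating (5) gives the third claim. ∎

**Lemma A.2.** *Let $X\sim N(\theta,v)$ with $v\le1+2\beta$, and let $A=(2/\pi)\arctan$. For $\omega\ge1$ and a numerical constant $C$,*

$$
\mathbb ES_v'(X)\ge\sqrt c\,\Big(1-\frac{\omega^2\theta^2}{12}\Big)_+,\qquad \|S_v(X)-\mathrm{sign}\,\theta\|_2\le\frac{C\omega^3\eta^{\beta-1/2}}{1+|\theta|},
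$$

$$
\mathbb EA'(X)\ge\frac{2}{\pi(3+\theta^2)},\qquad \|A(X)-\mathrm{sign}\,\theta\|_2\le\frac C{1+|\theta|}.
$$

*Also $\sup|S_v|\le C\omega^3\eta^{\beta-1/2}$.*

*Proof.* Since $\mathbb E\cos(\xi X)=e^{-v\xi^2/2}\cos(\xi\theta)$,

$$
\mathbb ES_v'(X)=\frac2\pi\int_0^\omega\Big(1-\frac\xi\omega\Big)\cos(\xi\theta)\,d\xi=\frac\omega\pi\Big\{\frac{\sin(\omega\theta/2)}{\omega\theta/2}\Big\}^2 .
$$

The first bound follows from $(\sin y/y)^2\ge(1-y^2/3)_+$. The bound on $\mathbb EA'(X)$ follows from Jensen's inequality.

Write $(1-\xi/\omega)e^{v\xi^2/2}=1+\xi b(\xi)$. By Taylor's formula, $|b|+|b'|\le C\omega^2e^{v\omega^2/2}$ on $[0,\omega]$. Also $e^{v\omega^2/2}\le\eta^{\beta-1/2}$, because $(1+2\beta)(1-4\beta)\le1-2\beta$. Now

$$
S_v(x)=\frac2\pi\int_0^{\omega x}\frac{\sin y}y\,dy+\frac2\pi\int_0^\omega b(\xi)\sin(\xi x)\,d\xi .
$$

The first term is within $C/(1+|x|)$ of $\mathrm{sign}\,x$. Bound the second term directly for $|x|\le1$, and integrate by parts for $|x|>1$. This gives

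$$
|S_v(x)-\mathrm{sign}\,x|\le\frac{C\omega^3\eta^{\beta-1/2}}{1+|x|},
$$

and hence the uniform bound. Similarly, $|A(x)-\mathrm{sign}\,x|\le2/(1+|x|)$. The two $L^2$ bounds now follow from

$$
\frac1{1+|X|}\le\frac{1+|X-\theta|}{1+|\theta|},\qquad |\mathrm{sign}X-\mathrm{sign}\,\theta|\le2\,\frac{1+|X-\theta|}{1+|\theta|}.\qquad ∎
$$

*Proof of Theorem 3.3(i).*

*Step 1: the conditional risk.* For $\gamma\in\Gamma^*$ we have $s_\gamma^2>1-D$ and $\chi_\gamma\ge\max(s_\gamma\kappa_\gamma,s_\gamma^2/2)$. Hence $\mathbb V(W_\gamma)\le1/(1-D)$. Put $\theta_\gamma=\mathbb EW_\gamma=-\delta_\gamma/\chi_\gamma$. For small $\eta$,

$$
|\theta_\gamma|\le3|\delta_\gamma|,\qquad \mathbb V(V_\gamma)\le1+2\beta,\qquad \mathbb V(U_\gamma)\le2/\beta .
$$

By construction, $\mathrm{Cov}(U,V)=0$ and $\mathrm{Cov}(\epsilon_1,U_\gamma)=\mathrm{Cov}(\epsilon_1,V_\gamma)=1$ for all $\gamma\in\Gamma^*$. The $\sigma$-field $\mathcal F$ generated by the differences $U_\gamma-U_{\gamma'}$ is therefore independent of $(\epsilon_1,V)$. The weights and the functions $\psi_\gamma$ are $\mathcal F$-measurable. Stein's identity gives

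$$
J:=\mathbb E\{(\tilde\tau-\tau)^2\mid\mathcal F\}-\sigma_1^2=\mathbb E(H^2\mid\mathcal F)-\sum_\gamma a_\gamma\,\mathbb E\{\psi_\gamma'(V_\gamma)\mid\mathcal F\}. \tag{9}
$$

Every term of the sum is nonnegative by Lemma A.2.

Let $\Omega\in\mathcal F$ be the event that $|(U_\gamma-U_{\gamma'})-(\theta_\gamma-\theta_{\gamma'})|\le\ell$ for all pairs. A union bound gives

$$
\mathbb P(\Omega^c)\le2Ne^{-\beta\ell^2/16}=o(\eta).
$$

The two lemmas give $|H|=O(\omega^3\eta^\beta)$, so $J\le1$ for small $\eta$. Thus $\Omega^c$ contributes at most $o(\eta)$ to $\mathbb EJ$.

Let $e=\min_{\gamma\in\Gamma}(d_\gamma+\delta_\gamma^2)$, so that $\min_\gamma\mathrm{MSE}(\gamma)=\sigma_1^2-1+e$. We show that, on $\Omega$,

$$
J\le\min(e,D)-\eta'+o(\eta). \tag{10}
$$

In Steps 2–4 we work on $\Omega$, and norms are conditional on $\mathcal F$.

*Step 2: the size of the correction.* Define

$$
H^\circ=-T+\frac12\sum_\gamma a_\gamma(1-\mathrm{sign}\,\theta_\gamma)\in[-T,T].
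$$

Candidates whose $\theta_\gamma$ lie in an interval of length $\ell$ have values $U_\gamma$ within $2\ell$ of each other, so they meet at most three blocks. The light candidates among them have total weight at most $3\eta\ell^3$. Cover $[-1/\eta,1/\eta]$ by such intervals, and use $\sum a_\gamma\le2T$ outside it. This gives

$$
\sum_{\text{light}}\frac{a_\gamma}{1+|\theta_\gamma|}\le6\eta\ell^3\sum_{j=0}^{\lceil1/\eta\rceil}\frac1{1+j\ell}+2T\eta=O(\eta\ell^3).
$$

Since $\omega^3\ell^3\eta^{\beta}\to0$, Minkowski's inequality and Lemma A.2 give

$$
\|H-H^\circ\|_2\le o(\sqrt\eta)+C\sum_{\text{heavy}}\frac{a_\gamma}{1+|\theta_\gamma|}. \tag{11}
$$

In particular, $\mathbb E(H^2\mid\mathcal F)=O(\eta)$.

*Step 3: some heavy candidate has $|\theta_\gamma|\le2\ell$.* Every member of its block has $|\theta|\le4\ell$. This block contributes at least $2\eta\ell^3/\{\pi(3+16\ell^2)\}$ to the sum in (9), which has order $\eta\ell$. Hence $J\le-\eta$ for small $\eta$, and (10) holds.

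*Step 4: every heavy candidate has $|\theta_\gamma|>2\ell$.* Now (11) gives $\|H-H^\circ\|_2=o(\sqrt\eta)$. Therefore

$$
J\le T^2+o(\eta)=D-\eta'+o(\eta),
$$

which is (10) if $e\ge D$.

If $e<D$, let $\gamma$ attain $e$. Then $\gamma\in\Gamma^*$ and $|\theta_\gamma|\le3\sqrt D$, so $\gamma$ is light. Let $j$ be its rank. On $\Omega$, candidates with $\theta<-2\ell$ rank below $\gamma$, and those with $\theta>2\ell$ rank above it. The remaining candidates are light and have total weight at most $12\eta\ell^3$. Since $t(j)=-T+\sum_{i\le j}a_{\gamma(i)}$, we obtain $|H^\circ-t(j)|\le12\eta\ell^3$. Hence

$$
\mathbb E(H^2\mid\mathcal F)\le t(j)^2+o(\eta).
$$

Moreover $\omega^2\theta_\gamma^2=o(1)$. Lemma A.2 and (7) show that the term for $\gamma$ in the sum in (9) is at least $t(j)^2+\eta'-d_\gamma-o(\eta)$. Thus $J\le d_\gamma-\eta'+o(\eta)$, which proves (10).

*Step 5: conclusion.* Taking expectations gives

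$$
\mathbb E(\tilde\tau-\tau)^2\le\sigma_1^2+\min(e,D)-\eta'+o(\eta).
$$

Hence $\mathcal R(\tilde\tau)\le1-\eta'+o(\eta)$. Both claims follow for small $\eta$, because $\eta'=(1-10\beta)\eta$ and $D\le\eta/\beta^2$. ∎

### A.6 Proof of Theorem 3.3(ii)

Take $G=1$, $\eta=\eta(\Sigma)$ and $\ell=\log(1/\eta)$. In this subsection, set

$$
\omega^2=\ell+2\log\ell,\qquad h=2\pi/\omega,\qquad \sigma_{\min}^2=\sigma_1^2-1.
$$

All error terms are uniform in $\Sigma$ as $\eta\to0$.

*Step 1: reduction to a lattice.* Give the candidates, in increasing order of $d_\gamma$, the locations $x_\gamma=0,h,-h,2h,-2h,\dots$. Let $Y_T\sim N(\mu_T,\sigma_{\min}^2)$, $Y_C\sim N(\mu,1)$ and a standard Brownian bridge $B$ be independent. Set $\tau=\mu_T-\mu$ and

$$
\hat\tau_\gamma=Y_T-d_\gamma Y_C-(1-d_\gamma)x_\gamma+B(d_\gamma).
$$

The covariances are $\sigma_{\min}^2+\min(d_\gamma,d_{\gamma'})=\Sigma_{\gamma\gamma'}$. The biases are $\delta_\gamma=(1-d_\gamma)(\mu-x_\gamma)$, and $\delta_1=0$. This is therefore a submodel of the Gaussian model.

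If $\mu=kh$ with $k\in\mathbb Z$, then $\min_\gamma\mathrm{MSE}(\gamma)\le\sigma_{\min}^2+Q(k)$. Indeed, a candidate located at $kh$ is unbiased and has rank at most $2|k|+1$. If there is no such candidate, then $Q(k)=1$ and NB gives the bound.

Let $\mu=kh$ with probability $p_k$, and let $f$ be the resulting density of $Y_C$. Give $\mu_T$ an independent normal prior whose variance tends to infinity. Any procedure is a randomized function of $(Y_T,Y_C)$. By Brown's identity, the Bayes risk for $\tau$ given $(Y_T,Y_C)$ tends to $\sigma_{\min}^2+1-I(f)$. Hence

$$
\mathcal R^*(\Sigma)\ge1-I(f)-\sum_kp_kQ(k). \tag{12}
$$

*Step 2: a continuous prior.* We have $\Lambda(\omega^2/\pi^2)\le(\omega^2/\ell)\Lambda(\ell/\pi^2)=(1+o(1))\eta$. Choose a compactly supported Lipschitz function $u_0$ of unit norm that attains $\Lambda(\omega^2/\pi^2)$ up to $o(\eta)$. We may take $u_0$ even and nonnegative, since replacing it by $[\{u_0(x)^2+u_0(-x)^2\}/2]^{1/2}$ does not increase the energy.

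Because $\sup u_0^2\le\|u_0\|_2\|u_0'\|_2=O(\sqrt\eta)$, the function $u_0(|x|+\ell^2)$ has squared norm $1-o(1)$. Its normalized version $u$ satisfies

$$
\int\Big\{\frac{\omega^2}{\pi^2}u'(x)^2+Q(|x|+\ell^2)u(x)^2\Big\}dx\le(1+o(1))\eta. \tag{13}
$$

The density $g(x)=h^{-1}u(x/h)^2$ has $I(g)=(\omega^2/\pi^2)\int u'^2=O(\eta)$.

*Step 3: discretization.* Let $\varphi_v$ be the $N(0,v)$ density. Poisson summation gives

$$
P_v(z):=h\sum_k\varphi_v(z-kh)=1+2\sum_{j\ge1}e^{-vj^2\omega^2/2}\cos(j\omega z).
$$

For $v\ge v_0:=\omega^2/(1+\omega^2)$, we have $e^{-v\omega^2/2}\le e^{1/2}\sqrt\eta/\ell$. Hence, uniformly in $z$,

$$
|P_v(z)-1|+|P_v'(z)|=O(\omega\sqrt\eta/\ell)=o(\sqrt\eta). \tag{14}
$$

Define

$$
p_k=\frac hM\int g(x)\varphi_{\omega^2}(kh-x)\,dx,\qquad M=\int gP_{\omega^2}=1+o(1).
$$

For each $x$, the terms $h\varphi_{\omega^2}(kh-x)$ with $|k-x/h|>\ell^2$ sum to at most $\mathbb P\{\omega|Z|>h(\ell^2-1)\}=o(\eta)$. For the other terms, $Q(k)\le Q(|x/h|+\ell^2)$. Since $Q\le1$,

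$$
\sum_kp_kQ(k)\le\int Q(|x|+\ell^2)u(x)^2\,dx+o(\eta). \tag{15}
$$

*Step 4: the Fisher information.* Completing the square gives $f(y)=M^{-1}\int g(x)F(x,y)\,dx$, where

$$
F(x,y)=\varphi_{1+\omega^2}(y-x)\,P_{v_0}\Big(\frac{x+\omega^2y}{1+\omega^2}\Big).
$$

By (14), $(\partial_x+\partial_y)F=F\cdot o(\sqrt\eta)$ and $\int F(x,y)\,dy=1+o(1)$, both uniformly. Integration by parts in $x$ gives

$$
f'(y)=M^{-1}\int g(x)F(x,y)\Big\{\frac{g'(x)}{g(x)}+o(\sqrt\eta)\Big\}dx .
$$

Apply the Cauchy–Schwarz inequality, divide by $f(y)$ and integrate over $y$. This yields

$$
I(f)\le(1+o(1))\big\{\sqrt{I(g)}+o(\sqrt\eta)\big\}^2=I(g)+o(\eta).
$$

Combining this with (12), (13) and (15) gives $\mathcal R^*(\Sigma)\ge1-(1+o(1))\eta$. ∎

### A.7 Proof of Corollary 3.4

We use two limits as $M\to\infty$. The ground-state energy of $-d^2/dy^2+M\,\mathbb I(|y|\ge1/2)$ increases to the Dirichlet eigenvalue $\pi^2$. That of $-d^2/dy^2+\min(|y|,M)$ increases to $a_*$, the energy for the potential $|y|$, whose ground state is $\mathrm{Ai}(|y|-a_*)$. In each case the limiting ground state gives the upper bound. For the lower bound, near-minimizers are bounded in $H^1$ and their squares are tight. A subsequence therefore converges in $L^2$, and lower semicontinuity applies.

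(a) The smallest possible potential is $Q_0(x)=\mathbb I(|x|\ge K/2)$. It occurs for the nested matrix $\Sigma_0$ with $d_\gamma=0$ for all $\gamma\ne1$. For $c\asymp\log K$, the substitution $x=Ky$ gives $\Lambda(c)=(1+o(1))\pi^2c/K^2$.

Fix $b>0$. At $\eta=b\log K/K^2$, the right side of (4) is then $(2+o(1))\log K/K^2$. Monotonicity gives $\eta(\Sigma_0)\sim2\log K/K^2$. Every $\Sigma$ has $\eta(\Sigma)\ge\eta(\Sigma_0)$. Theorem 3.3(i) with $\eta=\eta(\Sigma_0)$ gives the upper bound, and Theorem 3.3(ii) applied to $\Sigma_0$ gives the lower bound.

(b) Here $d_{(i)}=(i-1)/K$ for $i\le K+1$, so $Q$ is within $1/K$ of $\min(2|x|/K,1)$. For $c\asymp\log K$, the substitution $x=(cK/2)^{1/3}y$ gives

$$
\Lambda(c)=(a_*+o(1))(4c/K^2)^{1/3}.
$$

At $\eta=b(\log K/K^2)^{1/3}$, the argument of $\Lambda$ in (4) is $(2+o(1))\log K/(3\pi^2)$. Monotonicity again gives

$$
\eta(\Sigma)\sim a_*\Big(\frac{8\log K}{3\pi^2K^2}\Big)^{1/3},
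$$

and Theorem 3.3 completes the proof. ∎
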